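# Uniqueness and Nondegeneracy of the Optimal Cycle in Speyer's Sailboat Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Second order tests for problems with non-unique minimizers presuppose that a known family of extremals accounts for all the degeneracy present. We ask whether this is true of the benchmark for such tests, Speyer's sailboat problem: is time translation its only source of non-uniqueness? When the period is free, the answer is yes for every control weight $0<b<1/4$, the whole range in which cycling pays. The optimal cycle is unique up to translation, and it passes the test of Gavriel and Vinter over any number of periods. Among extremals with two tacks per period, it is identified by first order conditions alone. When the horizon is fixed, we find all minimizers provided the horizon is at most the optimal period or is sufficiently large. General intermediate horizons are not settled. The cost is, after scaling, Müller's functional, for which earlier uniqueness theorems require $b$ to be small.

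## I. INTRODUCTION

The sufficient conditions of Gavriel and Vinter [1], [2] certify local optimality of an extremal belonging to a family of extremals of equal cost. The user supplies the family, and the test can succeed only if that family exhausts the null directions of the second variation. In [1] the test is carried out numerically, for one choice of data, on a variant of the sailboat problem of Speyer and Evans [3]. The family consists of time translates. One may then ask whether the success of the test is an accident of the data. Can the optimal cycle acquire a further null direction as the control weight varies? Can two cycles of different shapes or periods tie for the least average cost?

We show that neither happens. The main tool is an inequality comparing one tack of a cycle with all other tacks, whatever their widths, positions and durations.

The control literature [1]–[4] supplies criteria to be checked along a given extremal. The closest uniqueness results come from the study of microstructure, where the same cost appears as Müller's functional, or as the one-dimensional Ohta–Kawasaki energy with zero mass. Müller [5] determined its minimizers for small $b$. The extensions in [6], [7], [8] also require a small parameter. Without smallness, existence of periodic optimizers for second order problems goes back to Leizarowitz and Mizel [9]. Giuliani, Lebowitz and Lieb [10] treat related nonlocal energies by reflection positivity, a method which does not yield uniqueness of the period (see the discussion in [11]). We know of no earlier proof of uniqueness or nondegeneracy over the full range of $b$.

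Three devices below are borrowed. Cutting and reflecting at zeros of the velocity is used in [5], [10]. Cutting a phase curve at a double point is used in [12], [13]. The $3/2$ power of the velocity is used by van den Berg and Vandervorst [14] to study monotone arcs with prescribed end values. The new step is the comparison of arcs of different widths.

Fix $b\in(0,1/4)$ and consider

$$
(P_T)\quad\begin{cases}\min\ J(x)=\displaystyle\int_0^T L\,dt,\qquad L=x^2-v^2+v^4+bu^2,\\ \dot x=v,\quad \dot v=u,\quad u\in L^2,\\ (x,v)(0)=(x,v)(T).\end{cases}
$$

We identify a process with the periodic $H^2$ function $x$. The *free period problem* is to minimize $J(x)/T$ over both $x$ and $T$.

For $b\ge1/4$ we have $1-k^2+bk^4\geq0$ for all $k$, so the only minimizer is zero. The substitution $x(t)=\frac12\xi(\sqrt2\,t)$ turns $4L+1$ into Müller's integrand $\varepsilon^2\xi''^2+(\xi'^2-1)^2+\xi^2$, with $\varepsilon^2=4b$. The constraint $\int_0^Tx\,dt=cT$ imposed in [1] merely adds $c$ to each minimizer and $c^2T$ to its cost.

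The Maximum Principle reduces to

$$b\ddot u+(1-6v^2)u+x=0. \tag{1}$$

Solutions are called *extremals*. They are analytic, and each has a constant $E$, the negative of the Hamiltonian, such that

$$\Omega:=b(u^2-2v\dot u)=x^2+v^2-3v^4+E. \tag{2}$$

If $E>0$, then (2) shows that every zero of $v$ is simple. The accessory cost is

$$J_A(y)=\int_0^T y^2+(6v^2-1)\dot y^2+b\ddot y^2\,dt .$$

Call a non-constant $T$-periodic extremal with $E>0$ *nondegenerate on $[0,T]$* if $J_A\ge0$ on $T$-periodic $H^2$ functions, with equality only for multiples of $v$. The form $J_A$ is a compact perturbation of a coercive one. Nondegeneracy therefore makes it coercive in $H^2$ on the subspace

$$y(0)v(0)+\dot y(0)u(0)=0, \tag{3}$$

which does not contain $v$. This is the second order hypothesis of [1] for the family of time translates.

## II. MAIN RESULTS

A *simple cycle* is a periodic extremal with $E>0$ whose velocity has exactly two zeros in a least period $P$. For such a cycle put

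$$S=\int_0^P(bu^2-x^2)\,dt .$$

Throughout, $0<b<1/4$.

**Theorem 1 (Free period).**

(a) *The least average cost is attained by exactly one periodic function $x^*$, up to time translation. It is a simple cycle, with period $P^*\ge2\pi b^{1/4}$.*

(b) *Every periodic extremal whose velocity has exactly two zeros per period, and which satisfies $\int bu^2=\int x^2$ over a period, is a translate of $x^*$.*

(c) *The cycle $x^*$ is nondegenerate on $[0,nP^*]$ for every integer $n\geq1$.*

(d) *$P^*$ and the least average cost are real analytic functions of $b\in(0,1/4)$.*

The integral condition in (b) expresses stationarity with respect to the period. Thus (b) is a test for global optimality that uses first order information only.

Define $T_-=2\pi\big(2b/(1+\sqrt{1-4b})\big)^{1/2}$.

**Theorem 2 (Fixed horizon).**

(a) *If $T\le T_-$, the only minimizer for $(P_T)$ is zero. If $T_-<T\le P^*$, there is exactly one simple cycle of least period $T$, up to translation. Its translates are all the minimizers, and it is nondegenerate on $[0,T]$.*

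(b) *There is an open interval $\mathcal O\ni P^*$ and an analytic family $\{x_P\mid P\in\mathcal O\}$ of simple cycles of period $P$, passing through $x^*$, such that $x_P$ is nondegenerate on $[0,nP]$ for every $n\ge1$.*

(c) *For each integer $n\ge n_0(b)$ there is $T_n\in(nP^*,(n+1)P^*)$ such that the minimizers for $(P_T)$ are exactly the translates of*

$$
\begin{cases}x_{T/n}&\text{if } nP^*\le T<T_n,\\ x_{T/n}\ \text{ and }\ x_{T/(n+1)}&\text{if } T=T_n,\\ x_{T/(n+1)}&\text{if } T_n<T\le(n+1)P^*.\end{cases}
$$

By (b), the number of distinct families of translates passing the test of [1] grows at least linearly with $T$. By (c), for large $T$ at most two of them are globally optimal.

Both theorems rest on the next result. A *tack* is a non-constant monotone $H^2$ arc on a compact interval, with zero velocity at both ends. Its *width* is the length of its range. For an arc $\tilde x$ write $I_E(\tilde x)=\int(L+E)\,dt$.

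**Theorem 3 (Tack inequality).** *Take a simple cycle with constants $E$ and $S$, whose tacks have width $w$. Every tack $\tilde x$ of width $\lambda w$ satisfies*

$$I_E(\tilde x)\ge(2\lambda-\lambda^2)S .$$

*Equality holds for the tacks of the cycle.*

In other words, the least value of $I_E$ per unit width, regarded as a function of the width, has a global supporting line at the cycle. Proofs are given in the Appendix.

## III. EXAMPLE

The problem solved numerically in [1] has $b=0.01$, $T=1$ and the constraint $\int_0^1x_1\,dt=1$. Put $x=x_1-1$. Here $T_-<0.64$ and $P^*>1.98$, so Theorem 2(a) applies. The global minimizers form a single family of time translates.

### A. Necessary Conditions

Take any extremal of this problem whose velocity has exactly two zeros in $[0,1)$. Integrating the Euler–Lagrange equation determines the multiplier of the constraint and shows that $x$ satisfies (1). Wirtinger's inequality gives

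$$\int bu^2\ge b(2\pi)^4\int x^2>\int x^2 .$$

Hence $E>0$, by (6) below. The extremal is therefore a simple cycle, and so it is a global minimizer.

### B. Second Order Conditions

Nondegeneracy gives the coercivity hypothesis of [1]. It also gives the Riccati form of the test. Variations of the state that vanish at both ends satisfy (3), so $J_A$ is positive on them. The strengthened Legendre condition holds, and the augmented system, a triple integrator, is controllable on every interval. Under these conditions positivity implies that no point of $(0,1]$ is conjugate to $0$, and that the Riccati equation has a symmetric solution on $[0,1]$ [15, Ch. 2]. These facts give conditions (I) and (II) of [1].

The matrix $\tilde W$ of [1] represents the least accessory cost as a function of the periodic end values. It is therefore positive semidefinite of rank exactly one, with kernel spanned by $(v(0),u(0))$. With the phase $v(0)=0$ chosen in [1], its off-diagonal entries vanish. The value $0.06$ reported there is thus numerical error.

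## IV. CONCLUSION AND FUTURE WORK

### A. Conclusion

For every $b\in(0,1/4)$, time translation accounts for all non-uniqueness in the free period sailboat problem, both globally and to second order. The same holds for fixed horizons in $(T_-,P^*]$. For long horizons every minimizer is still nondegenerate, and a second family appears exactly at the switching times $T_n$.

### B. Future Work

For each $b$, a bounded range of horizons above $P^*$ is left open, apart from the multiples of $P^*$. We have also not excluded free period local minimizers with more than two tacks in a least period. Asymmetric velocity costs would be a natural next case.

## APPENDIX: PROOFS

### A. Identities

For an arc of duration $\ell$ write

$$U=\int bu^2,\qquad X=\int x^2,\qquad N=\int v^2,\qquad C=\int v^4 .$$

Consider an extremal, either over a period or between two zeros of $v$. Since $\Omega=3bu^2-2b\frac{d}{dt}(uv)$, we have $\int\Omega=3U$. Then (2) gives $E\ell=3U-X-N+3C$. The dilated arc $x(\cdot/\kappa)$ has cost $\kappa^{-3}(U+C)+\kappa X-\kappa^{-1}N$, so

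$$\frac{d}{d\kappa}J(x(\cdot/\kappa))\Big|_{\kappa=1}=-E\ell. \tag{4}$$

Over a period, integrating (1) against $1$ and against $x$ gives

$$\int x=0,\qquad U+X-N=-2C,\qquad J=-C. \tag{5}$$

Consequently

$$J+E\ell=E\ell-C=2(U-X). \tag{6}$$

By (4), the average cost has derivative $-(J+E\ell)/\ell$ under dilation.

### B. Comparison of Tacks

Call a tack *regular* if it is smooth, $v\ne0$ in the interior, and $u\ne0$ at the ends. A non-constant periodic extremal with $E>0$ consists of regular tacks of alternating directions. Regular tacks are $H^2$-dense among tacks on $[0,\ell]$: approximate $|v|$ in $H_0^1$ by nonnegative test functions and add a small multiple of $\sin(\pi t/\ell)$.

Let $x,\tilde x$ be regular tacks of the same direction. Choose $\lambda>0$ and $\mu$ so that $\lambda(x+\mu)$ and $\tilde x$ have the same range, and define $\tau$ by

$$\tilde x(\tau(t))=\lambda(x(t)+\mu). \tag{7}$$

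A regular tack can be written as $m-a\cos\vartheta(t)$, where $\vartheta$ is a smooth diffeomorphism onto $[0,\pi]$. Smoothness at an end $t_0$ follows from $x(t)-x(t_0)=(t-t_0)^2g(t)$ with $g(t_0)\ne0$. Hence $\tau$ is a smooth diffeomorphism of closed intervals. It depends smoothly on any parameter on which $\tilde x$ depends smoothly.

Put $\rho=1/\dot\tau$ and $z=\rho^{3/2}$. Then $\tilde v\circ\tau=\lambda\rho v$ and $\tilde u\circ\tau=\lambda\rho\frac{d}{dt}(\rho v)$. The duration of $\tilde x$ is $\int z^{-2/3}$, and

$$J(\tilde x)=\lambda^2Q(\mu,z)+\lambda^4\int v^4z^2, \tag{8}$$

where

$$Q(\mu,z)=\int b\big(uz+\tfrac23v\dot z\big)^2+(x+\mu)^2z^{-2/3}-v^2z^{2/3}.$$

The functional $Q$ is jointly convex. For the middle term, note that $\xi^2/\rho$ is jointly convex and nonincreasing in $\rho$, while $z^{2/3}$ is concave.

Now let $x$ be a non-constant $T$-periodic extremal with $E>0$, and let $y$ be smooth and $T$-periodic. For small $\epsilon$, the tacks of $x+\epsilon y$ are regular and correspond to those of $x$. Each has data $(\lambda,\mu,z)$ smooth in $\epsilon$. Let $\delta$ denote the derivative at $\epsilon=0$.

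**Lemma 1.** *Suppose that $J_A(y)\ge0$ for every such $y$, and that $J_A(y)=0$ implies $\delta\lambda=0$ and $\delta z=0$ on every tack. Then $x$ is nondegenerate on $[0,T]$.*

*Proof.* By density $J_A\ge0$ on periodic $H^2$ functions. A null vector $y$ solves the Jacobi equation, so it is smooth. Since $\delta z=0$, the function $\delta\tau$ is constant on each tack. Differentiating (7) gives $y=c_1+c_2v$ there.

The constants agree on adjacent tacks, because $y$ is $C^1$ and $v=0\ne u$ at the junction. As $v$ solves the Jacobi equation, $J_A(c_1+c_2v)=c_1^2T$. Thus $c_1=0$. ∎

**Lemma 2.** *Up to translation there is at most one simple cycle of a given period $P$. It is nondegenerate on $[0,P]$. Its two tacks are negatives of each other, and each is odd about its midpoint.*

*Proof.* Let $x$ be such a cycle, and let $\tilde x$ be any $P$-periodic function made of two regular tacks. The constants $\lambda,\mu$ are the same for both tacks, so (8) holds with integrals over the whole period.

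We compute the derivative of $Q$ at $(0,1)$ in the direction $(\mu,z-1)$. Integrate by parts on each tack, where the boundary terms vanish with $v$, and use (2) and (5). The derivative is

$$2\mu\int x+\tfrac23\int(\Omega-x^2-v^2)(z-1)=\int\big(\tfrac23E-2v^4\big)(z-1).$$

Also $Q(0,1)=-2C$ and $\int z^{-2/3}=P$. Convexity therefore gives

$$Q(\mu,z)\ge-2\int v^4z+E\int\beta(z),\qquad \beta(z)=z^{-2/3}-1+\tfrac23(z-1).$$

Substituting in (8),

$$J(\tilde x)\ge J(x)+\int v^4(\lambda^2z-1)^2+\lambda^2E\int\beta(z). \tag{9}$$

Here $\beta(z)>0$ for $z\ne1$, and $\beta''(1)>0$. Taking $\tilde x=x+\epsilon y$ and applying Lemma 1 proves nondegeneracy.

If $J(\tilde x)=J(x)$, then $z\equiv1$ and $\lambda=1$. In that case $J(\tilde x)=J(x)+\mu^2P$, so $\mu=0$ and $\tilde x$ is a translate of $x$. Two simple cycles of period $P$ have equal costs, by (9) applied both ways. This proves uniqueness.

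In particular $-x(t)$ and $-x(-t)$ are translates of $x$. The first fact shows that the tacks are negatives of each other. The second shows that $x$ is odd about two points half a period apart. These points are its two zeros, one on each tack. ∎

### C. Proof of Theorem 3

By Lemma 2 we may place the rising tack of the cycle on $[-h,h]$, $h=P/4$, with $x$ odd and $v$ even. In this subsection integrals are over $[-h,h]$ unless marked otherwise. The identities of Appendix A give

$$I_E(x)=\int(E-v^4)=S,\qquad\int\big(\tfrac23\Omega-2x^2\big)=S. \tag{10}$$

Let $t_1\in[0,h)$ be a maximum point of $v$, and put $D=\{t: t_1\le|t|\le h\}$.

**Lemma 3.** *We have $\Omega\ge0$ on $D$, and $bu^2\le x^2$ on $[-t_1,t_1]$.*

*Proof.* At $t_1$ we have $u=0$ and $\dot u\le0$, so $\Omega(t_1)\ge0$. The concave function $g(s)=x(t_1)^2+E+s-3s^2$ is thus nonnegative at $s=0$ and at $s=v(t_1)^2$. For $t\in D$, (2) gives $\Omega(t)\ge g(v(t)^2)\ge0$.

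For the second claim we may assume $t_1>0$. The minimum of $v$ on $[-t_1,t_1]$ is attained at an interior point. There $\Omega\le0$, so $3v^4-v^2\ge E>0$. Hence $q:=6v^2-1>1$ throughout $[-t_1,t_1]$.

On $[0,t_1]$, equation (1) reads $-b\ddot u+qu=x\ge0$, and $u$ vanishes at both ends. The maximum principle gives $u\ge0$. Next, $p=x-\sqrt b\,u$ satisfies

$$-b\ddot p+(q-\sqrt b)\,p=(q-2\sqrt b)\,x .$$

The right side is nonnegative because $2\sqrt b<1<q$, and $p\ge0$ at both ends. The maximum principle gives $p\ge0$. Thus $0\le\sqrt b\,u\le x$ on $[0,t_1]$, and oddness completes the proof. ∎

Let $\tilde x$ be a regular tack. We may assume it rises, since $L$ is unchanged by $\tilde x\mapsto-\tilde x$. Split $z=z_e+z_o$ into even and odd parts and put $r=z_e^{2/3}$. We prove the stronger inequality

$$I_E(\tilde x)\ge(2\lambda-\lambda^2)S+R, \tag{11}$$

where

$$R=\lambda^4\int v^4z_o^2+E\int\frac{(\lambda r-1)^2}{r}+\lambda^2\int_Dx^2\frac{(r-1)^2}{r}.$$

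*Step 1: Symmetrization.* Both $Q$ and $\int z^{-2/3}$ are convex and invariant under $(\mu,z(t))\mapsto(-\mu,z(-t))$. Neither increases when $(\mu,z)$ is replaced by $(0,z_e)$. Integration by parts gives

$$\int b\big(uz_e+\tfrac23v\dot z_e\big)^2=\int bv^2r\dot r^2+\tfrac13\Omega r^3 .$$

Writing $\eta=\lambda r$, we obtain from (8)

$$
I_E(\tilde x)\ge\lambda^4\int v^4z_o^2+\lambda^2\int\Big(bv^2r\dot r^2+\tfrac13\Omega r^3+\frac{x^2}r\Big)+\lambda\int\Big(\eta^3v^4-\eta v^2+\frac E\eta\Big).
$$

*Step 2: The last integral.* We have $\eta^3\ge3\eta-2$ and $1/\eta=2-\eta+(\eta-1)^2/\eta$. By (2), the last integrand is therefore at least

$$\eta(x^2-\Omega)+2(E-v^4)+E(\eta-1)^2/\eta .$$

Collecting terms and using (10),

$$I_E(\tilde x)\ge(2\lambda-\lambda^2)S+\lambda^4\int v^4z_o^2+E\int\frac{(\lambda r-1)^2}r+\lambda^2\int G,$$

where

$$G=bv^2r\dot r^2+\Omega\,k(r)+x^2\frac{(r-1)^2}r,\qquad k(r)=\tfrac13(r-1)^2(r+2)\geq 0.$$

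*Step 3: The integral of $G$.* On $D$, Lemma 3 gives $G\ge x^2(r-1)^2/r$.

On $[-t_1,t_1]$ the function $\Omega$ may be negative. There we substitute $\Omega=3bu^2-2b\frac d{dt}(uv)$ and integrate by parts, using $u(\pm t_1)=0$. Since

$$k'(r)=r^2-1,\qquad 3k(r)-\frac{(r^2-1)^2}r=-\frac{(r-1)^2}r,$$

the result is

$$\int_{-t_1}^{t_1}G=\int_{-t_1}^{t_1}\frac br\big(vr\dot r+u(r^2-1)\big)^2+(x^2-bu^2)\frac{(r-1)^2}r .$$

This is nonnegative by Lemma 3, which proves (11). Theorem 3 follows by density and (10). ∎

The remainder $R$ also controls cycles with small positive $S$. Put $\gamma=\int_D\min(E,x^2)>0$.

**Lemma 4.** *Suppose $S\le\gamma/9$. Every tack with $\lambda>1/2$ satisfies $I_E\ge S$. Among regular tacks with $\lambda>1/2$, equality holds only for time translates of the tacks of $x$. Moreover $x$ is nondegenerate on $[0,nP]$ for every $n\geq1$.*

*Proof.* For $\lambda\ge1/2$, minimization over $r>0$ gives

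$$\frac{(\lambda r-1)^2+\lambda^2(r-1)^2}r\ge\frac{2\lambda(\lambda-1)^2}{\sqrt{2+2\lambda^2}+1+\lambda}\ge\tfrac29(\lambda-1)^2 .$$

So $R\ge\frac29\gamma(\lambda-1)^2$. Since $2\lambda-\lambda^2=1-(\lambda-1)^2$, (11) yields $I_E(\tilde x)\ge S+R/2$ for regular tacks. The first claim follows by density.

If $R=0$, then $r=1$ on $D$, hence $\lambda=1$ and $z\equiv1$. In that case $I_E(\tilde x)=S+2h\mu^2$. This proves the second claim.

Finally, let $y$ be smooth and $nP$-periodic. Summing over the $2n$ tacks gives

$$J(x+\epsilon y)-J(x)\ge\tfrac12\sum_iR_i .$$

Thus $J_A(y)\ge0$. If $J_A(y)=0$, each $R_i$ is $O(|\epsilon|^3)$. On each tack this forces $\delta z_o=0$ and $\delta\lambda+\delta r=0$ everywhere, and $\delta r=0$ on $D$. Hence $\delta\lambda=0$ and $\delta z=0$, and Lemma 1 applies. ∎

### D. Proof of Theorem 1

Write the infimum of the average cost as $-E^*$. Since $L\ge-1/4$, and small multiples of $\sin(b^{-1/4}t)$ have negative cost, $0<E^*\le1/4$.

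A tack followed by its time reversal is a periodic process, so $I_{E^*}\ge0$ on every tack. Conversely, a periodic process splits into countably many tacks and the set $\{v=0\}$, on which $L\ge0$ almost everywhere. Hence $-E^*$ is also the infimum of the average cost over tacks.

We need two estimates for a tack of width $w$, duration $\ell$ and mid-range $m$, valid for $E\ge E^*/2$. First,

$$N=-\int(x-m)u\le U+\frac{w^2\ell}{16b}.$$

Call the tack *narrow* if $w\le2\sqrt{bE^*}$, and *wide* otherwise. For narrow tacks, since $w=\int|v|\le\ell+C$,

$$I_E\ge\tfrac14E^*\ell+C\ge\tfrac18E^*(\ell+w). \tag{12}$$

Second, we have $v^2\le\frac12v^4+|v|$ and $\frac12x^2+\frac14(v^4+E)\ge E^{1/4}|xv|$, while $\int|xv|\ge w^2/4$. So every tack satisfies

$$I_E\ge U+\tfrac12X+\tfrac14C+\tfrac34E\ell+\tfrac14E^{1/4}w^2-w. \tag{13}$$

**Lemma 5.** *A sequence of wide tacks with $I_{E^*}\to0$ has a subsequence whose durations and end values converge to those of a tack with $I_{E^*}=0$.*

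*Proof.* By (13), $U,X,C$ and $\ell$ are bounded. Since $w\le C^{1/4}\ell^{3/4}$, the durations are bounded away from zero. Rescale to $[0,1]$ and extract a subsequence converging weakly in $H^2$ and strongly in $C^1$. The limit is a tack, and lower semicontinuity gives $I_{E^*}=0$. ∎

*Existence.* Take tacks whose average costs tend to $-E^*$. Eventually $I_{E^*/2}<0$, so they are wide by (12) and have bounded durations by (13). Thus $I_{E^*}\to0$, and Lemma 5 supplies an optimal tack. Following it by its time reversal gives a periodic optimizer $x^*$.

Every periodic optimizer is a non-constant extremal whose average cost is stationary under dilation. By (4) its constant is $E=E^*>0$, so the zeros of its velocity are simple. Hence $x^*$ is a simple cycle, and $S=0$ by (6).

*Parts (a) and (c).* Any periodic optimizer consists of regular tacks with $I_{E^*}=0$. Apply (11) with reference cycle $x^*$. On each tack $R=0$, so $\lambda=1$ and $z\equiv1$, and then $\mu=0$. The optimizer is therefore a translate of $x^*$.

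Since $S=0$, Wirtinger's inequality gives $b(2\pi/P^*)^4\le1$. Lemma 4 gives (c).

*Part (b).* For such an extremal, (6) gives $E=C/P>0$. It is thus a simple cycle with $S=0$ and average cost $-E$. By Theorem 3 no tack has a smaller average cost. The extremal is optimal, and (a) applies.

*Part (d).* Translate $x^*$ to be even, and rescale time so that the period is $1$. The linearization of (1), from even periodic $C^4$ functions to even periodic continuous functions, is Fredholm of index zero. It is injective by (c), because $v$ is odd. The analytic implicit function theorem gives extremals $x_{P,b'}$ for $(P,b')$ near $(P^*,b)$. By continuity they are simple cycles.

Let $e(P,b')$ be their average cost. They are critical at fixed period, so (4) and (6) give $\partial_Pe=-2S/P^2$.

At $b'=b$ write $x_P$ and $e(P)$. Applying (11) to a tack of $x_P$, with reference cycle $x^*$, gives

$$\tfrac12P\,\big(e(P)-e(P^*)\big)\ge R .$$

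If $e''(P^*)=0$, then $R=O(|P-P^*|^3)$. As in Lemma 4, this forces $\partial_Pz=0$ at $P^*$, contradicting $\int z^{-2/3}=P/2$. Hence $e''(P^*)>0$.

The equation $\partial_Pe=0$ therefore has a local analytic solution $P(b')$. The corresponding cycle has $S=0$, so by (b) it is the optimal cycle for $b'$. This proves (d). ∎

### E. Proof of Theorem 2

*Part (a).* The value $V(T)$ of $(P_T)$ is attained, by the direct method, and is continuous in $T$, by dilation. The polynomial $1-k^2+bk^4$ is nonnegative for $k\ge2\pi/T_-$ and negative for slightly smaller $k$. By Fourier expansion, zero is the only minimizer for $T\le T_-$, while $V<0$ just above $T_-$.

Let $T_-<T\le P^*$. The minimum of $V(s)/s$ over $0<s\le T$ is negative. Let $T'$ be the least point at which it is attained, and let $x$ be any minimizer for $(P_{T'})$. Shortening the period cannot reduce the average cost, so (4) gives $E\ge-J(x)/T'>0$.

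The curve $(x,v)$ has no double point on $[0,T')$. Otherwise it would split into two periodic processes of shorter periods, one of which has no greater average cost. This would contradict the choice of $T'$.

The tangent $(v,u)$ never vanishes. It is vertical exactly when $v=0$, and at such times its angle has derivative $-1$. By Hopf's theorem, the tangent of a regular simple closed curve turns through $\pm2\pi$ in total. So $v$ has exactly two zeros, and $x$ is a simple cycle.

If $T'<T$, the average cost is stationary under dilation, so $S=0$. Theorem 1(b) then gives $T'=P^*$, which is impossible. Hence $T'=T$, and Lemma 2 completes the proof.

*Part (b).* Take the family $x_P$ constructed above. As $P\to P^*$, we have $S\to0$ and $E\to E^*$. The maximum points of $v$ stay away from the ends of the tack, so $\gamma$ stays bounded away from zero. Choose $\mathcal O$ so that $S\le\gamma/9$, $E\ge E^*/2$ and $e''>0$ on it. Lemma 4 gives the claim.

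*Part (c).* Let $x$ be a minimizer for $(P_T)$, with $T$ large. Comparison with $x_{T/n}$, where $n=\lfloor T/P^*\rfloor$, gives

$$I_{E^*}(x)\le T\big(e(T/n)-e(P^*)\big)=O(1/T).$$

In particular $x$ is non-constant. Being analytic, it is split by the zeros of $v$ into finitely many tacks, each with $I_{E^*}\ge0$. By (12), the narrow ones have total duration and total width $O(1/T)$.

Let $[-a,a]$ be the range of $x^*$. By Lemma 5 and Theorem 1(a), each wide tack has duration $P^*/2+o(1)$ and runs between $-a+o(1)$ and $a+o(1)$, in one direction or the other. These errors are uniform over tacks and minimizers as $T\to\infty$. The narrow tacks cannot bridge a gap of size $2a+o(1)$, so the wide tacks alternate in direction around the period. Their number is therefore even, say $2j$, and $P:=T/j\to P^*$.

Now use $x_P$ as reference cycle, with its constants $E$ and $S$. Each wide tack has $\lambda>1/2$, so $I_E\ge S$ by Lemma 4. Each narrow tack has $I_E>0$ by (12). Summing,

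$$J(x)+ET\ge2jS=T\,e(P)+ET .$$

Since $x_P$ is admissible for $(P_T)$, equality holds. There are thus no narrow tacks, and every tack has $I_E=S$.

Each tack consequently minimizes $I_E$ among its own dilations. By (4), the constant of $x$ in (2) equals $E>0$. Its tacks are therefore regular, and the equality case of Lemma 4 shows that $x$ is a translate of $x_{T/j}$.

It remains to identify $j$. Let $nP^*\le T\le(n+1)P^*$ with $n$ large. The function $e$ is strictly convex on $\mathcal O$ with its minimum at $P^*$, so $j\in\{n,n+1\}$. As $T$ crosses this interval, $e(T/n)-e(T/(n+1))$ increases strictly from a negative to a positive value. Its unique zero is $T_n$. ∎
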